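# AN ELEMENTARY PROOF OF THE DUALITY THEOREM FOR LINEAR AND ENTROPY CONSTRAINED PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the duality theorem of Ben-Tal, Teboulle and Charnes for minimizing relative entropy under finitely many linear and entropy inequalities. The optimal density is obtained as the limit of a Cauchy sequence of geometric means, with no separation theorem, minimax theorem or weak compactness. The moment functions are assumed to have finite exponential moments, which covers the bounded functions treated by the original proof. We also determine which assertions of the theorem survive without this assumption.

**Key Words:** Convex Duality; Relative Entropy; Entropy Constraints; Geometric Means; Error Exponent Function.

## 1. INTRODUCTION

Minimization of relative entropy is a basic tool in statistics (Kullback (Ref. 1)) and in information theory (Blahut (Ref. 2)). When the constraints are linear, the problem has a finite dimensional dual even for general distributions (Ben-Tal and Charnes (Ref. 3)).

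Ben-Tal, Teboulle and Charnes (Ref. 4) allowed relative entropies in the constraints as well. Their main result, Theorem 2.3, makes three assertions:

- A feasible program attains its infimum, and there is no duality gap.
- A strictly feasible program has a dual solution.
- A dual solution determines the primal solution by an exponential formula.

The difficulty lies in the first assertion, which assumes no constraint qualification. In Ref. 4 it is deduced from abstract Lagrangian duality, applied with the roles of the two programs reversed. A complete argument along the usual lines has two parts. One is an existence theorem, based on weak compactness of entropy level sets (see Borwein and Lewis (Ref. 5)) or on Csiszár's projection theorem (Ref. 6), together with lower semicontinuity of the entropy. The other is a separation or minimax theorem, which closes the gap.

Our purpose is to replace both parts by one elementary step. The functions integrated in the dual objective form, after scaling, a family closed under geometric means. In such a family, any sequence minimizing the integral has square roots that are Cauchy in $L^2$. The normalized limit is at once feasible, optimal, and equal in value to the dual supremum. The tools are the convergence theorems of integration and the triangle inequality in $L^2$.

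Several ingredients are borrowed. The Cauchy sequence device is the nearest point argument of Hilbert space, which Csiszár (Ref. 6) used on the primal side. The closest earlier work is that of Csiszár and Matúš (Refs. 7, 8, 9), who proved convergence of optimizing sequences in log-convex and exponential families, and in duals of linear moment problems. The limit $\theta\downarrow0$ below is the familiar passage from Rényi divergence to relative entropy (Ref. 10). For the geometric means of finitely many densities, the minimax identity behind our Lemma 2.2 is known; Balsubramani (Ref. 11, Theorem B.1) derives it from Sion's theorem under regularity assumptions. Our contribution is the direct proof of that lemma and the reduction of the duality theorem to it.

A word on hypotheses is needed. Ref. 4 calls the moment functions $a_i$ continuous, but its proof uses $x\mapsto\int a_ix\,dt$ as an operator on all of $L^1$, which requires them to be essentially bounded. Section 2 contains the whole proof of the theorem, under a weaker condition (H). Section 3, which that proof does not use, treats arbitrary measurable $a_i$. There the first assertion is false, even for continuous $a_i$, and we prove the other two. Section 4 gives an application.

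## 2. DUALITY FOR PROGRAMS WITH LINEAR AND ENTROPY CONSTRAINTS

Let $dt$ be a nonzero $\sigma$-finite measure on $T$, and let $\mathbb D$ be the set of probability densities on $T$. Integrals are over $T$, and $0\log0=0$. For $x\in\mathbb D$ and a positive summable function $s$, put

$$J(x,s)=\int x\log\frac xs\,dt .$$

The data are positive summable functions $c_0,\dots,c_p$, a measurable map $a=(a_1,\dots,a_m):T\to\mathbb R^m$, and vectors $b\in\mathbb R^m$, $e\in\mathbb R^p$. The primal program is

$$\text{(P)}\qquad \inf_{x\in\mathbb D}J(x,c_0)$$

subject to

$$\int a_ix\,dt\ge b_i\quad(i=1,\dots,m),\qquad J(x,c_k)\le e_k\quad(k=1,\dots,p).\tag{1}$$

Summability of $a_ix$ is part of the constraint. We call (P) *strictly feasible* if some $x\in\mathbb D$ satisfies all of (1) strictly. The infimum over the empty set is $+\infty$. In this section we assume

$$\text{(H)}\qquad \int c_0\exp(y\cdot a)\,dt<\infty\quad\text{for every }y\in\mathbb R^m_+ .$$

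This holds, in particular, when the $a_i$ are essentially bounded.

We begin with the classical inequality of Gibbs.

**Lemma 2.1** Let $x\in\mathbb D$, and let $s$ be positive with $S=\int s\,dt<\infty$. Then $J(x,s)$ is well defined in $(-\infty,\infty]$, and

$$J(x,s)=J(x,s/S)-\log S\ \ge\ -\log S,$$

with equality in the last step only for $x=s/S$ a.e.

**Proof:** Put $z=s/S$ and integrate the pointwise inequality $x\log(x/z)\ge x-z$, which is strict wherever $x\ne z$. □

The next lemma shows that a single density can serve a whole family of functions.

**Lemma 2.2** Let $G$ be a nonempty family of positive summable functions such that $g^{1-\theta}\tilde g^{\,\theta}\in G$ whenever $g,\tilde g\in G$ and $0<\theta<1$. If $Z=\inf_{g\in G}\int g\,dt$ is positive, there is an $x\in\mathbb D$ with

$$J(x,g)\le-\log Z\qquad\text{for all }g\in G .$$

**Proof:** Choose $g_n\in G$ with $\int g_n\,dt\le Z+4^{-n}$. Since $\sqrt{g_ng_{n+1}}\in G$,

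$$\int\big(\sqrt{g_{n+1}}-\sqrt{g_n}\big)^2dt\le\int g_{n+1}\,dt+\int g_n\,dt-2Z\le2\cdot4^{-n}.$$

Hence $F=\sqrt{g_1}+\sum_n|\sqrt{g_{n+1}}-\sqrt{g_n}|$ is in $L^2$. So $g_n$ converges a.e. to some $f\ge0$, and $g_n\le F^2$.

Fix $g\in G$ and $0<\theta<1$. Dominated convergence, with the bound $F^2+g$, gives

$$\int f\,dt=Z,\qquad\int f^{1-\theta}g^\theta\,dt=\lim_n\int g_n^{1-\theta}g^\theta\,dt\ge Z .$$

Subtracting, we get

$$\int_{\{f>0\}}f\,\frac{(g/f)^\theta-1}{\theta}\,dt\ge0 .$$

The integrand is at most $g-f$, and it decreases to $f\log(g/f)$ as $\theta\downarrow0$. By monotone convergence, $\int f\log(f/g)\,dt\le0$. Take $x=f/Z$. □

We turn to the Lagrangian. For $u=(y,\lambda)\in\mathbb R^m_+\times\mathbb R^p_+$, it is

$$L(x,u)=\int x\Big\{\log\frac x{c_0}+y\cdot(b-a)+\sum_{k=1}^p\lambda_k\Big(\log\frac x{c_k}-e_k\Big)\Big\}dt .\tag{2}$$

Put $\rho=\rho(u)=1+\sum_k\lambda_k$, and define a positive function $s_u$ by

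$$\rho\log s_u=\log c_0+y\cdot(a-b)+\sum_{k=1}^p\lambda_k(\log c_k+e_k).\tag{3}$$

Thus $s_u$ is a weighted geometric mean of the summable functions $c_0\exp(y\cdot(a-b))$ and $c_k\exp(e_k)$, so it is summable. Let

$$S_u=\int s_u\,dt,\qquad x_u=s_u/S_u,\qquad h(u)=-\rho\log S_u .$$

**Theorem 2.1** Under (H), for all $x\in\mathbb D$ and $u\ge0$,

$$L(x,u)=\rho J(x,s_u)=h(u)+\rho J(x,x_u).\tag{4}$$

Consequently $\min_{x\in\mathbb D}L(x,u)=h(u)$. With $B_k=\log(c_k/c_0)$, the dual program $\sup_{u\ge0}h(u)$ reads

$$\text{(D)}\qquad\sup_{y\ge0,\ \lambda\ge0}\Big\{y\cdot b-\lambda\cdot e-\rho\log\int c_0\exp\Big(\frac{\lambda\cdot B+y\cdot a}{\rho}\Big)dt\Big\}.$$

**Proof:** The braces in (2) equal $\rho\log(x/s_u)$. Apply Lemma 2.1, and note that $s_u=c_0\exp\{[\lambda\cdot(B+e)+y\cdot(a-b)]/\rho\}$. □

We can now prove the theorem of Ref. 4.

**Theorem 2.2** Assume (H).

(a) We have $\inf(\mathrm P)=\sup(\mathrm D)$. If (P) is feasible, the infimum is attained. If (P) is strictly feasible, the supremum is attained too, so that $\min(\mathrm P)=\max(\mathrm D)$.

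(b) If $x^*$ solves (P) and $u^*=(y^*,\lambda^*)$ solves (D), then $x^*=x_{u^*}$ a.e. That is, with $\rho^*=\rho(u^*)$,

$$x^*=\frac{c_0\exp\{(\lambda^*\cdot B+y^*\cdot a)/\rho^*\}}{\int c_0\exp\{(\lambda^*\cdot B+y^*\cdot a)/\rho^*\}\,dt}\qquad\text{a.e.}$$

**Proof:** Let $d=\sup(\mathrm D)\ge h(0)>-\infty$. For feasible $x$, (2) and (4) give

$$J(x,c_0)\ge L(x,u)=h(u)+\rho J(x,x_u)\ge h(u).\tag{5}$$

So $\inf(\mathrm P)\ge d$. If $d=\infty$, equality holds and every feasible point is optimal.

*Primal attainment.* Let $d<\infty$, and put $g_u=s_u\exp(d/\rho)$. Writing $e_0=d$ and $(w_0,\dots,w_p,v)=(1,\lambda,y)/\rho$, we have

$$\log g_u=\sum_{k=0}^pw_k(\log c_k+e_k)+v\cdot(a-b).$$

As $u$ varies, $(w,v)$ runs over the convex set given by $w\ge0$, $w_0>0$, $\sum w_k=1$, $v\ge0$. Hence the family $\{g_u\}$ is closed under weighted geometric means. Also

$$\int g_u\,dt=\exp\{(d-h(u))/\rho\}\ge1 .$$

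Lemma 2.2 gives an $x\in\mathbb D$ with $J(x,g_u)\le0$ for all $u$. By (4), this says

$$L(x,u)\le d\qquad\text{for all }u\ge0 .$$

Taking $u=0$ gives $J(x,c_0)\le d$. Now let one coordinate of $u$ be $\tau>0$ and the others zero. Since $L(x,u)$ and $L(x,0)$ are finite, the corresponding integral in (1) is finite, and letting $\tau\to\infty$ shows that this constraint holds. So $x$ is feasible, and $\min(\mathrm P)=d$.

*Dual attainment.* Let $\bar x$ satisfy (1) strictly. We may assume $J(\bar x,c_0)<\infty$. Indeed, the normalized restrictions of $\bar x$ to the sets $\{\bar x\le nc_0\}$ have this property, and their constraint values tend to those of $\bar x$ by dominated convergence. Then, for some $\varepsilon>0$,

$$h(u)\le L(\bar x,u)\le J(\bar x,c_0)-\varepsilon\|u\|_1\qquad\text{for all }u\ge0 .$$

By Fatou's lemma $S_u$ is lower semicontinuous in $u$, so $h$ is upper semicontinuous. The set $\{u\ge0:h(u)\ge h(0)\}$ is therefore compact, and $h$ attains its maximum there. This proves (a).

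*The formula.* By (a), $J(x^*,c_0)=h(u^*)<\infty$. So (5) forces $J(x^*,x_{u^*})=0$, and Lemma 2.1 gives (b). □

## 3. MOMENT FUNCTIONS WITHOUT A GROWTH CONDITION

We now drop (H), and put $h(u)=-\infty$ when $S_u=\infty$. Formulas (4) and (5) still hold whenever $S_u<\infty$, so $\inf(\mathrm P)\ge\sup(\mathrm D)$. The dual attainment argument also applies unchanged. However, primal attainment and the absence of a gap can both fail for feasible programs. Failure of attainment under heavy tails is a known phenomenon (see Ref. 9).

**Example 3.1** Take Lebesgue measure on $T=[1,\infty)$, the density $c_0(t)=2t^{-3}$, and the single constraint $\int tx\,dt\ge3$. The uniform density on $[3,5]$ satisfies it strictly. Here $h(0)=0$ and $h(y)=-\infty$ for $y>0$, so $\max(\mathrm D)=0$. But $c_0$ has mean $2$ and is infeasible. Thus $J(x,c_0)>0$ for every feasible $x$, and $\min(\mathrm P)=\sup(\mathrm D)$ fails.

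Now add a second constraint, with $a_2(t)=-\min\{1,(t-4)^+\}$ and $b_2=0$. It confines $x$ to $[1,4]$, and the program stays feasible. The dual still requires $y_1=0$, so $\sup(\mathrm D)=-\log\int_1^4c_0\,dt$. By Theorem 2.2 on $[1,4]$, the primal minimum is attained. The normalized restriction of $c_0$ to $[1,4]$ has mean $8/5$ and is infeasible, so Lemma 2.1 gives $\min(\mathrm P)>\sup(\mathrm D)$.

The remaining assertions need no growth condition.

**Theorem 3.1** Let the $a_i$ be arbitrary measurable real functions.

(a) If (P) is strictly feasible, then $\sup(\mathrm D)$ is attained and $\inf(\mathrm P)=\max(\mathrm D)$.

(b) If $x^*$ solves (P) and $u^*$ solves (D), then $x^*=x_{u^*}$ a.e.

**Proof:** In both parts (D) has a solution $u^*$, and $d=h(u^*)$ is finite. Formula (3) defines $h$ for all $y\in\mathbb R^m$ and $\lambda\ge0$, and $h$ is upper semicontinuous there. For $u=\tau u'+(1-\tau)u''$ with $0<\tau<1$, we have

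$$s_u=s_{u'}^{\,\theta}s_{u''}^{\,1-\theta},\qquad\theta=\tau\rho(u')/\rho(u).$$

By Hölder's inequality $h$ is concave, and $h(u')=h(u)=h(u'')=d$ forces $x_{u'}=x_{u''}$ a.e.

Let $N$ be the subspace of vectors $(y,0)$ with $y\cdot(a-b)=0$ a.e. Adding an element of $N$ to $u$ changes neither $\rho$ nor, up to a null set, $s_u$. We may therefore maximize $h$ over the orthogonal projection $C$ of the orthant onto $N^\perp$. This cone is finitely generated, hence closed. The set $M$ of maximizers in $C$ is nonempty, closed and convex. Under strict feasibility it is bounded, by the dual attainment argument.

*Case 1: $M$ is bounded.* For large $n$, let $h_n$ be the dual objective obtained by replacing $T$ with $\{|a|\le n\}$, where (H) holds. Densities on this set extend by zero to $T$, so Theorem 2.2 gives $\inf(\mathrm P)\le\sup_Ch_n$. Also $h_n\downarrow h$ pointwise.

The closed convex sets $M_n=\{u\in C:h_n(u)\ge d\}$ decrease to $M$. Take a sphere enclosing $M$ strictly. By compactness $M_n$ misses this sphere for large $n$, and by convexity it then lies inside. For $\varepsilon>0$, the sets $\{u\in C:h_n(u)\ge d+\varepsilon\}$ are thus eventually compact. They decrease to the empty set, so one of them is empty. Hence $\inf(\mathrm P)=d$. This proves (a), and (b) follows from (5) as before.

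*Case 2: $M$ is unbounded.* Then $M$ contains a half-line from each of its points, with direction in $C$. So there is a vector $w=(y,\lambda)\ge0$, not in $N$, with $h(u^*+\tau w)=d$ for all $\tau\ge0$. It follows that $x_{u^*+w}=x_{u^*}$ a.e. Since $\rho\log x_u=\rho\log s_u+h(u)$, subtracting (3) at these two points gives

$$\Big(\sum_k\lambda_k\Big)\log x_{u^*}=y\cdot(a-b)+\sum_k\lambda_k(\log c_k+e_k)\qquad\text{a.e.}$$

Here $\lambda\ne0$, because $w\notin N$. Every feasible $x$ therefore satisfies

$$\Big(\sum_k\lambda_k\Big)J(x,x_{u^*})=y\cdot\Big(b-\int ax\,dt\Big)+\sum_k\lambda_k\big(J(x,c_k)-e_k\big)\le0 .$$

By Lemma 2.1, $x=x_{u^*}$ a.e., which proves (b). □

## 4. AN APPLICATION TO ERROR EXPONENTS

Let $q_1,q_2$ be positive densities on $T$, and let $r>0$. Blahut's error exponent function (Ref. 2) is

$$e(r)=\inf\{J(q,q_2):\ q\in\mathbb D,\ J(q,q_1)\le r\}.$$

There are no linear constraints, so (H) holds, and $q_1$ is strictly feasible. Theorem 2.2 therefore gives the known dual representation, treated for finite alphabets in Refs. 2 and 4, on any $\sigma$-finite space.

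**Theorem 4.1** For positive densities $q_1,q_2$ and $r>0$,

$$e(r)=\max_{\delta\ge0}\Big\{-\delta r-(1+\delta)\log\int q_1^{\delta/(1+\delta)}q_2^{1/(1+\delta)}\,dt\Big\}.$$

The infimum defining $e(r)$ is attained by the density proportional to the integrand at any maximizing $\delta$. □
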